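\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ent}{ent}
\newcommand{\Yildirim}{Y{\i}ld{\i}r{\i}m}

\title{On the Proportion of Quadratic Programs with Box Constraints\\ That Have Exact RLT and SDP-RLT Relaxations}
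\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quadratic programs with box constraints whose RLT relaxation is exact form a cone, and so do those whose SDP-RLT relaxation is exact. Qiu and \Yildirim{} described both cones algebraically. We ask how large they are. We measure a cone by its solid angle, which is the probability that it contains an instance with independent Gaussian coefficients. For the RLT relaxation in $n$ variables, we determine the solid angle up to a factor $1+o(1)$. Its leading term is $\varphi_*^{\,n(n-1)/2}$, where $\varphi_*\approx 0.964$. For the SDP-RLT relaxation, the solid angle is $\exp(-\kappa n+o(n))$, where $\kappa\in(0.3,0.48)$ is the value of an explicit min-max problem in four real variables. The exponent $\kappa$ is unchanged if all off-diagonal RLT constraints are dropped. It is also unchanged if all valid inequalities in $o(n)$ variables are added.
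\end{abstract}

\noindent\textbf{\textit{Keywords---}} Quadratic programming with box constraints, Reformulation linearization technique, Semidefinite relaxation, Solid angle, Large deviations

\medskip
\noindent{\bf AMS Subject Classification:} 90C20, 90C22, 90C26, 60B20, 60F10

\section{Introduction}\label{intro}

Given a symmetric matrix $Q\in\cS^n$ and a vector $c\in\R^n$, consider the problem
\[
\textrm{(BoxQP)}\quad \ell^*=\min\{q(x):x\in F\},\qquad q(x)=\tfrac12x^TQx+c^Tx,\qquad F=[0,1]^n.
\]
We refer to the pair $(Q,c)$ as an instance. The problem is NP-hard, and global solvers depend on lower bounds obtained from convex relaxations. A relaxation is exact on an instance if its bound equals $\ell^*$.

\subsection{RLT and SDP-RLT Relaxations}

Each relaxation in this paper minimizes $\frac12\langle Q,X\rangle+c^Tx$ over a convex subset of $\R^n\times\cS^n$. The RLT (Reformulation-Linearization Technique) relaxation and the SDP-RLT relaxation use
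\begin{align*}
\cF_R&=\{(x,X): x\in F,\ \ \max\{x_i+x_j-1,0\}\le X_{ij}\le\min\{x_i,x_j\}\ \text{ for all } i\le j\},\\
\cF_{RS}&=\{(x,X)\in\cF_R: X-xx^T\succeq0\}.
\end{align*}
We compare the latter with a weaker and a stronger relaxation. For $2\le k\le n$, let
\begin{align*}
\cF_S&=\{(x,X): X-xx^T\succeq0,\ \ X_{ii}\le x_i\ \text{ for all } i\},\\
\cF_k&=\{(x,X): X-xx^T\succeq0,\ \ (x_\K,X_{\K\K})\in\mathcal C_k\ \text{ whenever } |\K|=k\},
\end{align*}
where $\mathcal C_k=\mathrm{conv}\{(y,yy^T):y\in[0,1]^k\}$. The set $\cF_S$ gives the basic semidefinite relaxation. The set $\cF_k$ satisfies every valid inequality that involves at most $k$ of the original variables. For $k\ge3$, these include the triangle inequalities. The four optimal values satisfy
\begin{equation}\label{chain}
\max\{\ell^*_R,\ell^*_S\}\le\ell^*_{RS}\le\ell^*_k\le\ell^*.
\end{equation}

\subsection{Motivation and Contributions}

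Qiu and \Yildirim~\cite{QY} described the sets
\[
\cE_R=\{(Q,c):\ell^*_R=\ell^*\},\qquad \cE_{RS}=\{(Q,c):\ell^*_{RS}=\ell^*\}
\]
as unions of convex cones, and gave algorithms that can generate each of their elements. We ask what proportion of all instances these algorithms reach.

Both sets are closed cones. We measure them by their solid angles $p_R(n)$ and $p_{RS}(n)$, that is, by the fractions of the sphere $\langle Q,Q\rangle+c^Tc=1$ that they occupy. Call $(Q,c)$ a \emph{Gaussian instance} if its coefficients are independent, with
\[
Q_{ij}\sim N(0,1)\ \ (i<j),\qquad Q_{ii}\sim N(0,2),\qquad c_i\sim N(0,2).
\]
Such an instance has a uniformly distributed direction. Hence $p_R(n)$ and $p_{RS}(n)$ are the probabilities that the two relaxations are exact on a Gaussian instance.

We obtain the following results.
\begin{enumerate}
\item We prove that $p_R(n)=(C+o(1))\,n^{-1}\chi_*^{\,n}\,\varphi_*^{\,n(n-1)/2}$ with explicit constants $C$, $\chi_*$, and $\varphi_*$ (Proposition~\ref{prop-rlt}). Asymptotically, a single one of the $2^n$ cones that make up $\cE_R$ carries the whole solid angle.
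\item We prove that $p_{RS}(n)=\exp(-\kappa n+o(n))$, where $\kappa$ is given by \eqref{kappa} and $0.3<\kappa<0.48$ (Proposition~\ref{main}). Thus the semidefinite constraint lowers the order of the exponent from $n^2$ to $n$.
\item We show that $\cF_S$ and $\cF_k$ have the same exponent $\kappa$ whenever $k=o(n)$. This remains true if exactness is weakened to a gap of $o(n^{3/2})$ (Proposition~\ref{main}).
\item We give a randomized algorithm whose output lies in $\cE_{RS}$ with high probability. The instances it constructs suffice to account for the exponent $\kappa$ (Section~\ref{sec-lower}).
\end{enumerate}

After discussing earlier work and notation, we collect probabilistic tools in Section~\ref{sec-gauss}. Sections~\ref{sec-rlt} and~\ref{sec-sdp} treat the RLT and SDP-RLT relaxations, respectively. Section~\ref{sec-disc} contains examples and a discussion, and Section~\ref{sec-conc} lists open questions.

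\subsection{Literature Review}

The SDP-RLT relaxation is always exact for $n\le2$~\cite{AB}. It is exact or nearly exact on many randomly generated test instances of moderate size, and triangle inequalities improve it further~\cite{Ans09,Ans12}. Recent work identifies the sparsity patterns for which it is stronger than the RLT relaxation~\cite{WSNK} and constructs submodular instances on which it has a gap~\cite{ZW}. Boland et al.~\cite{BDKMR} show that the RLT relaxation is weak for random bilinear functions. Cifuentes, Harris, and Sturmfels~\cite{CHS} study the algebraic boundary of the region on which a semidefinite relaxation is exact.

For several other random models, semidefinite relaxations are exact with high probability. Examples are quadratically constrained problems with few constraints~\cite{BY}, planted problems~\cite{Ban}, and standard quadratic programs~\cite{Chen}. Our results show that the box behaves in the opposite way to the simplex in~\cite{Chen}.

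The closest earlier work concerns Gaussian quadratic forms on $\{-1,1\}^n$. Montanari and Sen~\cite{MS} determine the typical value of the basic semidefinite relaxation, which differs from the optimal value by a constant factor. The gap persists in the sum-of-squares hierarchy~\cite{GJJPR}, and the solution of the relaxation is studied in~\cite{Cut}. These results describe typical instances, whereas exactness is a rare event. We are not aware of an earlier determination of its exponent, either on $\{-1,1\}^n$ or on the box.

We borrow four ideas. Feasible points were built from the extreme eigenspaces of a random matrix in~\cite{MS}. Summing over vertices using the joint law of the gradient is the method used to count local minima of spin glasses~\cite{TE,ADLO}. The analysis of the spectral edge in Lemma~\ref{lem-bulk} is in the spirit of~\cite{Biane}. The sine transform in Lemma~\ref{lem-point} goes back to~\cite{Krivine}.

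\subsection{Notation}

We write $e$ for the vector of all ones and $\langle\cdot,\cdot\rangle$ for the trace inner product. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. The diagonal of a matrix $A$ is $\diag(A)$, and $\Diag(y)$ is the diagonal matrix with diagonal $y$. Subscripts $\K\subseteq\{1,\dots,n\}$ select subvectors and submatrices. We put $t^\pm=\max\{\pm t,0\}$.

The normal law with mean $m$ and variance $\alpha$ is $N(m,\alpha)$, and $\Phi$ is the standard normal distribution function. Relative entropy is denoted by $D(\cdot\,\|\,\cdot)$, and $\ent(\alpha)=-\alpha\ln\alpha-(1-\alpha)\ln(1-\alpha)$. Finally,
\[
\psi(y)=\begin{cases}1/y,&y>0,\\+\infty,&y\le0,\end{cases}\qquad
\psi_M(y)=\min\{\psi(y),M\},\qquad f(t)=\min\{t^-,1\}.
\]
We apply $f$ to symmetric matrices through their eigenvalues.

\section{Properties of Gaussian Instances}\label{sec-gauss}

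In this section, we collect the facts about Gaussian instances that we need. Let $W=Q/\sqrt n$, and note that the law of $W$ is invariant under orthogonal conjugation. We rely on three known results.

\emph{Gaussian concentration} \cite[Theorem 5.6]{BLM}. An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $r>0$ with probability at most $\exp(-r^2/(2L^2))$. In particular, if $\Psi$ is $L$-Lipschitz for the Frobenius norm, then
\begin{equation}\label{conc}
\PP\big(\Psi(W)\ge\E\Psi(W)+r\big)\le\exp\big(-nr^2/(4L^2)\big).
\end{equation}

\emph{The Sudakov--Fernique inequality} \cite[Theorem 2.2.3]{AT}. Let $(X_u)$ and $(Y_u)$ be almost surely bounded Gaussian processes with $\E X_u=\E Y_u$ and $\E(X_u-X_{u'})^2\le\E(Y_u-Y_{u'})^2$ for all $u,u'$. Then $\E\sup_uX_u\le\E\sup_uY_u$.

\emph{Pastur's theorem} \cite{Pastur,PS}. Let $D_n$ be deterministic diagonal matrices whose empirical eigenvalue distributions converge weakly to a probability measure $\mu$. Then the expected empirical eigenvalue distribution of $W+D_n$ converges weakly to a probability measure $\nu$, and $m(z)=\int(t-z)^{-1}d\nu(t)$ satisfies
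\begin{equation}\label{pastur}
m(z)=\int\frac{d\mu(t)}{t-z-m(z)},\qquad\operatorname{Im}z>0.
\end{equation}

For a vertex $v\in\{0,1\}^n$, we define
\[
\alpha(v)=e^Tv/n,\qquad S_v=I-2\Diag(v),\qquad g(v)=S_vWv.
\]
The components of $\sqrt n\,g(v)$ are the derivatives of $\frac12x^TQx$ along the edges of $F$ that leave $v$.

\begin{lemma}\label{lem-grad}
The vector $g(v)$ is a centered Gaussian vector with covariance matrix $\alpha(v)I+vv^T/n$. If $v\ne0$ and $\Pi$ is the orthogonal projection onto $v^\perp$, then $g(v)$ is independent of $(\Pi Q\Pi,c)$.
\end{lemma}
\begin{proof}
We have $\E[(Qv)(Qv)^T]=\|v\|^2I+vv^T$ and $S_vv=-v$, which gives the first claim. In an orthonormal basis that starts with $v/\|v\|$, the vector $Qv$ depends only on the first row and column of $Q$, and $\Pi Q\Pi$ only on the other entries.
\end{proof}

\begin{lemma}\label{lem-sf}
Let $B$ be a positive definite operator on a nonzero subspace $\cL\subseteq\R^n$. Then
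\[
\E\min\{u^TWu+u^TBu:u\in\cL,\ \|u\|=1\}\ge-\tfrac1n\tr(B^{-1}).
\]
\end{lemma}
\begin{proof}
For unit vectors $u$ and $u'$, the variance of $u^TWu-u'^TWu'$ is $\frac4n(1-(u^Tu')^2)\le\frac4n\|u-u'\|^2$. Let $\xi$ be a standard Gaussian vector in $\cL$. By the Sudakov--Fernique inequality,
\[
\E\max_u\{-u^TWu-u^TBu\}\le\E\max_u\Big\{\tfrac2{\sqrt n}\xi^Tu-u^TBu\Big\}\le\tfrac1n\E\,\xi^TB^{-1}\xi.\qedhere
\]
\end{proof}

Taking $B=I$ gives $\E\lambda_{\min}(W)\ge-2$. By symmetry and concentration, the bounds
\begin{equation}\label{good}
\|W\|\le5,\qquad\|c\|\le5\sqrt n,\qquad\|\diag(Q)\|\le5\sqrt n
\end{equation}
hold with probability at least $1-4\exp(-2n)$.

The next lemma identifies vectors $g$ for which a positive fraction of the eigenvalues of $W+2\Diag(g)$ are negative. For a positive integer $M$, let
\[
\cD_M=\Big\{g\in\R^n:\ \|g\|\le5\sqrt n,\quad\frac1n\sum_{i=1}^n\psi_M(2g_i-\omega)\ge\omega+\frac1M\ \text{ for all }\omega\in[0,1]\Big\}.
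\]

\begin{lemma}\label{lem-bulk}
For each $M$, there is a $\delta\in(0,1)$ such that, for all large $n$ and all $g\in\cD_M$,
\[
\E\tr\big(f(W+2\Diag(g))^2\big)\ge4\delta n.
\]
\end{lemma}
\begin{proof}
Otherwise, there is a sequence of dimensions $n\to\infty$ and vectors $g\in\cD_M$ along which the expectation is $o(n)$. Since $\|g\|\le5\sqrt n$, we may assume that the empirical distribution of the numbers $2g_i$ converges weakly to a probability measure $\mu$. As $\psi_M$ is bounded and continuous,
\begin{equation}\label{contra}
\int\psi(t-\omega)\,d\mu(t)\ge\omega+1/M,\qquad\omega\in[0,1].
\end{equation}
The measure $\nu$ in Pastur's theorem satisfies $\int f^2d\nu=0$, so it is supported on $[0,\infty)$. Hence $m$ extends continuously to $(-\infty,0)$, where it is positive and increasing.

Taking imaginary parts in \eqref{pastur} gives $\int|t-z-m(z)|^{-2}d\mu(t)\le1$. By the Cauchy--Schwarz inequality, $|m(z)|\le1$. Therefore $\omega_0=\lim_{x\uparrow0}m(x)$ lies in $(0,1]$, and $x\mapsto x+m(x)$ maps $(-\infty,0)$ onto $(-\infty,\omega_0)$.

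Letting $z\to x<0$ and using Fatou's lemma, we find $\int(t-w)^{-2}d\mu(t)\le1$ for every $w<\omega_0$. Thus $\mu([w-r,w+r])\le r^2$ for all $w<\omega_0$ and $r>0$. Covering by short intervals shows that $\mu((-\infty,\omega_0))=0$. Consequently, \eqref{pastur} also holds for real $z<0$. Letting $z\uparrow0$, we obtain $\int\psi(t-\omega_0)\,d\mu(t)=\omega_0$ by monotone convergence. This contradicts \eqref{contra}.
\end{proof}

\section{The Proportion of Exact RLT Relaxations}\label{sec-rlt}

In this section, we determine the asymptotics of $p_R(n)$. We use the convex function
\[
\ell_R(x)=\frac12\sum_{i,j}\Big(Q_{ij}^+\max\{0,x_i+x_j-1\}-Q_{ij}^-\min\{x_i,x_j\}\Big)+c^Tx,\qquad x\in F.
\]
By \cite[Lemma 3.1, Proposition 4.2, and Corollary 4.3]{QY}, an instance lies in $\cE_R$ if and only if some vertex minimizes $\ell_R$ over $F$. Any such vertex solves (BoxQP).

Let $r(t)=t^--2t^+$. For $\xi\sim N(0,1)$, define
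\begin{align*}
\varphi(\theta)&=\E\exp(\theta r(\xi))=\exp(\theta^2/2)\,\Phi(\theta)+\exp(2\theta^2)\,\Phi(-2\theta),\\
\chi(\theta)&=\exp(\theta^2)\,\varphi(\theta/\sqrt2).
\end{align*}
The function $\varphi$ is strictly convex, has $\varphi'(0)<0$, and tends to infinity as $\theta\to\infty$. It therefore has a unique minimizer $\theta_*>0$. Put
\[
\varphi_*=\varphi(\theta_*),\quad\chi_*=\chi(\theta_*),\quad\tau=\sqrt{\varphi''(\theta_*)/\varphi_*},\quad b=\chi'(\theta_*)/\chi_*,\quad Z_n=\chi_*^{\,n}\varphi_*^{\,n(n-1)/2}.
\]
Numerically, $\theta_*\approx0.190$, $\varphi_*\approx0.964$, and $\chi_*\approx1.003$. We first dispose of all vertices other than $e$.

\begin{lemma}\label{lem-other}
The probability that some vertex $v\ne e$ minimizes $\ell_R$ is $o(Z_n/n)$.
\end{lemma}
\begin{proof}
If $v$ minimizes $\ell_R$, then $T(v)=2(\ell_R(e/2)-\ell_R(v))\ge0$. With $d_i=\frac12r(Q_{ii})-c_i$, we have
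\[
T(e)=\sum_{i<j}r(Q_{ij})+\sum_id_i,\qquad\E\exp(\theta_*T(e))=Z_n.
\]
The sum $T(v)$ is obtained from $T(e)$ by replacing $r(Q_{ij})$ with $-Q_{ij}^-$ whenever $i\le j$ and $v_iv_j=0$, and $-c_i$ with $c_i$ whenever $v_i=0$. For $\theta>0$, strict convexity of the exponential function gives
\[
\E\exp(-\theta\xi^-)=\tfrac12\E\big[1+\exp(-\theta|\xi|)\big]<\tfrac12\E\big[\exp(\theta|\xi|)+\exp(-2\theta|\xi|)\big]=\varphi(\theta).
\]
Let $\gamma<1$ be the ratio of the two sides at $\theta_*$. If $v$ has $l$ zeros, then at least $l(n-1)/2$ off-diagonal terms are replaced. Markov's inequality gives $\PP(T(v)\ge0)\le Z_n\gamma^{l(n-1)/2}$. The sum of these bounds over $v\ne e$ is $Z_n\big((1+\gamma^{(n-1)/2})^n-1\big)=o(Z_n/n)$.
\end{proof}

\begin{proposition}\label{prop-rlt}
As $n\to\infty$,
\[
p_R(n)=(1+o(1))\,\frac{\exp(-b^2/\tau^2)}{\sqrt\pi\,\theta_*\tau}\cdot\frac{\chi_*^{\,n}\,\varphi_*^{\,n(n-1)/2}}{n}.
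\]
\end{proposition}
\begin{proof}
By Lemma~\ref{lem-other}, it suffices to prove the formula for the probability that $e$ minimizes $\ell_R$. By convexity, $e$ is a minimizer over $F$ if and only if it is a minimizer over $[\frac12,1]^n$. Ordering the coordinates divides this cube into simplices with vertices in $\{\frac12,1\}^n$, and $\ell_R$ is affine on each of them. Let $x^\K$ equal $\frac12$ on $\K$ and $1$ elsewhere. Then $e$ is a minimizer if and only if
\[
T_\K:=2\big(\ell_R(x^\K)-\ell_R(e)\big)=\sum_{i<j,\ i,j\in\K}r(Q_{ij})-\sum_{i\in\K,\ j\notin\K}Q_{ij}+\sum_{i\in\K}d_i\ \ge\ 0
\]
for every nonempty $\K$. For the full index set, $T_\K$ equals $T:=T(e)$.

Let $\tilde\PP$ have density $\exp(\theta_*T)/Z_n$ with respect to $\PP$. Under $\tilde\PP$, the coefficients remain independent, with sub-Gaussian laws that do not depend on $n$. The variables $r(Q_{ij})$, $i<j$, have mean $0$, variance $\tau^2$, and a bounded density. The variables $d_i$ have mean $b$. Since $\tilde\E r(Q_{12})=0$, we also have $\eta:=-\tilde\E Q_{12}=\tilde\E Q_{12}^+>0$.

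Let $1\le l=|\K|\le n/2$, and let $\K'$ be the complement of $\K$. Each of $T_\K$ and $T_{\K'}-T$ is a sum of at most $ln$ independent, uniformly sub-Gaussian variables, with mean at least $\eta l(n-l)-|b|l$. By the Chernoff bound, for large $n$, each is negative with $\tilde\PP$-probability at most $\exp(-\eta'ln)$, where $\eta'>0$ is a constant. We sum over $\K$. Outside an event of $\tilde\PP$-probability $O(n\exp(-\eta'n))$, the condition $T\ge0$ then implies all the others. Hence
\begin{equation}\label{tilt}
\PP(e\text{ minimizes }\ell_R)=Z_n\Big(\int_0^\infty\exp(-\theta_*y)\,p_T(y)\,dy+o(1/n)\Big),
\end{equation}
where $p_T$ is the density of $T$ under $\tilde\PP$.

Let $\tau_n=\tau\sqrt{n(n-1)/2}$. A standardized sum of independent, identically distributed variables with finite variance and bounded density has a density that converges uniformly to the standard normal density \cite[Chapter VII]{Petrov}. This applies to $\tau_n^{-1}\sum_{i<j}r(Q_{ij})$. The independent term $\tau_n^{-1}\sum_id_i$ converges in probability to $\sqrt2\,b/\tau$. Therefore $\tau_np_T$ is uniformly bounded and converges pointwise to $\exp(-b^2/\tau^2)/\sqrt{2\pi}$. Dominated convergence in \eqref{tilt} completes the proof.
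\end{proof}

\section{The Proportion of Exact SDP-RLT Relaxations}\label{sec-sdp}

In this section, we determine the exponent of $p_{RS}(n)$. We first define it and then prove matching upper and lower bounds. Both bounds rest on the matrix $W+2\Diag(g(v))$. If it has many negative eigenvalues, then even $\cF_k$ contains a point that is much better than $v$. If its eigenvalues and the components of $g(v)$ are bounded below by a positive constant, then $\cF_S$ already certifies that $v$ is optimal, with high probability.

\subsection{The Exponent}

Let $\xi\sim N(0,1)$. For $\alpha,\omega\in(0,1]$, $a\in\R$, and $\lambda>0$, define
\begin{align}
G_j&=\E\exp\big(-\lambda\,\psi(2ja+2\sqrt\alpha\,\xi-\omega)\big),\qquad j=0,1,\notag\\
\Lambda(\alpha,a,\omega,\lambda)&=\tfrac12a^2-\ent(\alpha)-\lambda\omega-(1-\alpha)\ln G_0-\alpha\ln G_1,\label{Lambda}
\end{align}
where $\exp(-\infty)=0$. The exponent is
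\begin{equation}\label{kappa}
\kappa=\inf_{\alpha,\omega\in(0,1],\ a\in\R}\ \ \sup_{\lambda>0}\ \Lambda(\alpha,a,\omega,\lambda).
\end{equation}

We also need a description of $\kappa$ in terms of entropy. Let $\mu_0$ and $\mu_1$ be probability distributions on $(\omega/2,\infty)$ with means $m_j$, finite variances $V_j$, and finite differential entropies $h_j$. The distribution $\mu_j$ will describe the components of $g(v)$ for which $v_i=j$. We call the pair \emph{admissible} if $\mu=(1-\alpha)\mu_0+\alpha\mu_1$ satisfies
\begin{equation}\label{adm}
\int\frac{d\mu(t)}{2t-\omega}\le\omega.
\end{equation}
A bar denotes an average with weights $1-\alpha$ and $\alpha$, as in $\bar m=(1-\alpha)m_0+\alpha m_1$. Define
\begin{align}
J&=\tfrac12a^2-\ent(\alpha)+(1-\alpha)D(\mu_0\|N(0,\alpha))+\alpha D(\mu_1\|N(a,\alpha))\notag\\
&=\frac{a^2+(m_1-a)^2}2+\frac{(1-\alpha)m_0^2+\bar V}{2\alpha}+\frac12\ln(2\pi\alpha)-\bar h-\ent(\alpha).\label{J}
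\end{align}
The first term in \eqref{J} is at least $m_1^2/4$, with equality for $a=m_1/2$.

\begin{lemma}\label{lem-dual}
For fixed $\alpha$, $a$, and $\omega$, the number $\sup_\lambda\Lambda$ is the minimum of $J$ over admissible pairs. If $a\ge0$, then some minimizing pair has $m_1\ge m_0$.
\end{lemma}
\begin{proof}
Let $\mu_j^\lambda$ have density $\exp(-\lambda\psi(2t-\omega))/G_j$ with respect to $N(ja,\alpha)$. For an admissible pair,
\[
J-\Lambda=(1-\alpha)D(\mu_0\|\mu_0^\lambda)+\alpha D(\mu_1\|\mu_1^\lambda)+\lambda\Big(\omega-\int\frac{d\mu(t)}{2t-\omega}\Big)\ge0.
\]
For the pair $(\mu_0^\lambda,\mu_1^\lambda)$, the integral in \eqref{adm} is continuous in $\lambda$. It tends to $\infty$ as $\lambda\downarrow0$, since $1/y$ is not integrable at $0$. It tends to the essential infimum of the integrand, which is $0$, as $\lambda\to\infty$. Hence it equals $\omega$ for some $\lambda$, and then $J=\Lambda$. Finally, $d\mu_1^\lambda/d\mu_0^\lambda$ is proportional to $\exp(at/\alpha)$, which gives $m_1\ge m_0$ if $a\ge0$.
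\end{proof}

\begin{lemma}\label{lem-num}
We have $0.3<\kappa<0.48$. Moreover, $\sup_\lambda\Lambda>0.49$ whenever $\alpha\notin(0.5,0.95)$.
\end{lemma}
\begin{proof}
Let $\Gamma$ have density $y^2\exp(-y)/2$ on $(0,\infty)$, so that $\E\Gamma^{-1}=\frac12$. Take $\alpha=\frac34$ and $\omega=\frac56$, and let $\mu_0=\mu_1$ be the law of $\frac5{12}+\frac3{10}\Gamma$. Then \eqref{adm} holds with equality. We have $m_j=\frac{79}{60}$, $V_j=0.27$, and $h_j=\ln0.6+2\gamma_E$, where $\gamma_E$ is Euler's constant. For $a=m_1/2$, formula \eqref{J} gives $J=0.471\ldots$, so $\kappa<0.48$ by Lemma~\ref{lem-dual}.

For the lower bounds, consider any admissible pair and any $z>0$. Put $y=2t-\omega$. By \eqref{adm}, $\int(y+1/y)\,d\mu\le2\bar m$. We compare $\mu_j$ with $N(m_j,\alpha/2)$, and with the distribution whose density is proportional to $\exp(-\frac z2(y+1/y))$. Since relative entropy is nonnegative,
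\begin{equation}\label{twoent}
\bar h\le\tfrac12\ln(\pi\alpha)+\bar V/\alpha,\qquad\bar h\le\ln K_1(z)+z\bar m.
\end{equation}
Here $K_1$ is the modified Bessel function, which satisfies
\begin{align*}
K_1(z)&=\frac12\int_0^\infty\exp\Big(-\frac z2\Big(y+\frac1y\Big)\Big)dy
=\sqrt{\frac2z}\int_0^\infty\exp(-z-s)\sqrt{s\Big(1+\frac s{2z}\Big)}\,ds\\
&\le\sqrt{\frac\pi{2z}}\,\exp(-z)\Big(1+\frac3{8z}\Big).
\end{align*}
We insert the average of the two bounds in \eqref{twoent} into \eqref{J}, and minimize over $a$, $m_0$, and $m_1$. This gives
\[
J\ge\frac14\ln(8\alpha z)+\frac z2-\frac3{16z}-\frac{z^2\alpha(1+\alpha)}8-\ent(\alpha).
\]
For $z=5/(2\alpha(1+\alpha))$, the right-hand side is
\[
\beta(\alpha)=\frac14\ln\frac{20}{1+\alpha}+\frac{15}{32\alpha(1+\alpha)}-\frac{3\alpha(1+\alpha)}{40}-\ent(\alpha).
\]
The first two terms are convex and $-\ent''\ge4$, so $\beta''>3$. Direct evaluation gives
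\[
\beta(0.5)=0.523\ldots,\quad\beta(0.75)=0.305\ldots,\quad\beta(0.95)=0.497\ldots,\quad|\beta'(0.75)|<0.09.
\]
Hence $\beta\ge0.305-0.09^2/6>0.3$ on $(0,1]$. By convexity, $\beta>0.49$ outside $(0.5,0.95)$. Lemma~\ref{lem-dual} completes the proof.
\end{proof}

\subsection{An Upper Bound}

In this section, we bound the probability that $\ell_k^*$ is close to $\ell^*$. Throughout, $k=k(n)\ge2$ satisfies $k=o(n)$. For $P\in\cS^n$, let $P^\circ$ be obtained from $P$ by setting its diagonal to zero. For $0<\rho\le\frac12$, let
\[
\cP_\rho=\{P\in\cS^n:\ 0\preceq P\preceq I,\quad\|P^\circ_{\K\K}\|\le\rho/2\ \text{ whenever }|\K|=k\}.
\]
Each matrix in this set gives a point of $\cF_k$.

\begin{lemma}\label{lem-point}
Let $P\in\cP_\rho$, $p=\diag(P)$, and $A=ee^T+pp^T+I-\Diag(p)^2$. If $Z=\frac\rho2(P+\rho A)$ and $z=\diag(Z)$, then $(z,Z)\in\cF_k$.
\end{lemma}
\begin{proof}
We have $z=\frac\rho2p+\rho^2e$, so $zz^T\preceq\frac{\rho^2}2pp^T+2\rho^4ee^T\preceq\frac{\rho^2}2A\preceq Z$.

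Fix $\K$ with $|\K|=k$. Let $E=P^\circ_{\K\K}/\rho$, and let $C$ have entries $C_{ij}=\sin(\frac\pi2E_{ij})$. The spectral norm is submultiplicative for entrywise products, so the power series of the sine gives $\|C\|\le\sinh(\pi/4)<1$. Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance matrix $I+C$. Then $\E\sigma=0$, and $\E\sigma_i\sigma_j=\frac2\pi\arcsin C_{ij}=E_{ij}$ for $i\ne j$.

Define a random vector $y\in\{0,1\}^\K$ as follows. With probability $\frac12$, its components are independent with means $\rho p_i$. With probability $2\rho^2$, it equals $(e+\sigma)/2$. Otherwise, it is zero. Then $\E yy^T=Z_{\K\K}$ and $\E y=z_\K$, so $(z_\K,Z_{\K\K})\in\mathcal C_k$.
\end{proof}

The next lemma holds for all $g\in\cD_M$ at once. This allows us to apply it to $g(v)$, which depends on $W$.

\begin{lemma}\label{lem-unif}
Let $M$ and $\delta$ be as in Lemma~\ref{lem-bulk}, and fix $\rho\in(0,\frac12]$. For all large $n$, with probability at least $1-\exp(-2n)$,
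\[
\Psi(g,W):=\min_{P\in\cP_\rho}\langle W+2\Diag(g),P\rangle\le-\delta n\qquad\text{for all }g\in\cD_M.
\]
\end{lemma}
\begin{proof}
First fix $g\in\cD_M$, and let $H=W+2\Diag(g)$ and $P=f(H)$. Then $0\preceq P\preceq I$ and $\langle H,P\rangle\le-\tr(P^2)$. The law of $P$ is invariant under conjugation by diagonal sign matrices, so $\E P$ is diagonal.

If $H$ and $H'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, then
\[
\|f(H)-f(H')\|_F^2=\sum_{i,j}\big(f(\lambda_i)-f(\lambda_j')\big)^2(u_i^Tu_j')^2\le\|H-H'\|_F^2.
\]
By \eqref{conc}, a fixed unit vector $u$ satisfies $|u^T(P-\E P)u|\le\rho/8$ except with probability at most $2\exp(-n\rho^2/256)$. For each $\K$, take a $\frac14$-net of the unit sphere of $\R^\K$ with at most $9^k$ points. These nets have at most $\binom nk9^k=\exp(o(n))$ points in total. Hence, with probability $1-o(1)$ uniformly in $g$, we have $\|(P-\E P)_{\K\K}\|\le\rho/4$ for all $\K$. Removing the diagonal at most doubles the norm, so $P\in\cP_\rho$ on this event.

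Since $0\in\cP_\rho$, we always have $\Psi\le0$. Since $\tr(P^2)\le n$, Lemma~\ref{lem-bulk} now gives $\E\Psi(g,W)\le-3\delta n$ for large $n$. Every element of $\cP_\rho$ has Frobenius norm at most $\sqrt n$. Thus $\Psi$ is $\sqrt n$-Lipschitz in $W$ and $2\sqrt n$-Lipschitz in $g$. By \eqref{conc},
\[
\PP\big(\Psi(g,W)>-2\delta n\big)\le\exp(-\delta^2n^2/4).
\]
The set $\cD_M$ contains a $(\delta\sqrt n/2)$-net with at most $(1+20/\delta)^n$ points. A union bound over this net completes the proof.
\end{proof}

Let $v^*$ denote the vertex at which $q$ is smallest, which is almost surely unique.

\begin{proposition}\label{prop-upper}
Let $\mathcal A\subseteq[0,1]$ be closed. Let $\kappa'<1$ satisfy $\sup_\lambda\Lambda>\kappa'$ for all $\alpha\in\mathcal A\setminus\{0\}$, $a\in\R$, and $\omega\in(0,1]$. Then there is an $\epsilon>0$ such that
\[
\PP\big(\ell^*-\ell_k^*\le\epsilon n^{3/2}\ \text{ and }\ \alpha(v^*)\in\mathcal A\big)\le\exp(-\kappa'n+o(n)).
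\]
\end{proposition}
\begin{proof}
We begin by choosing $M$. Define $\Lambda_M$ as in \eqref{Lambda}, with $\psi_M$ in place of $\psi$ and $\lambda(\omega+2/M)$ in place of $\lambda\omega$. For fixed $\lambda$, this function is continuous on the compact set $\Omega=\mathcal A\times[-2,2]\times[0,1]$ of triples $(\alpha,a,\omega)$, and it is nondecreasing in $M$. If $\alpha,\omega>0$, then it converges to $\Lambda$. If $\alpha=0$, then it tends to infinity. If $\alpha>0=\omega$, then its limit in $M$ tends to infinity with $\lambda$. The relatively open sets $\{\sup_\lambda\Lambda_M>\kappa'\}$ therefore increase with $M$ and cover $\Omega$. By compactness, we can fix $M$ such that
\begin{equation}\label{chooseM}
\sup_{\lambda>0}\Lambda_M>\kappa'\quad\text{on }\Omega.
\end{equation}
Take $\delta$ from Lemma~\ref{lem-bulk}, and put $\rho=\delta/60$ and $\epsilon=\rho\delta/10$. We may assume that \eqref{good} and the conclusion of Lemma~\ref{lem-unif} hold, since they fail with probability at most $5\exp(-2n)$.

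Write $v=v^*$, $S=S_v$, $g=g(v)$, and $H=W+2\Diag(g)$. We claim that $g\in\cD_M$ implies $\ell^*-\ell_k^*>\epsilon n^{3/2}$ for large $n$. Round the components of an optimal solution $x^*$ of (BoxQP) independently to $0$ or $1$, preserving their means. The expected objective value changes by $\frac12\sum_iQ_{ii}x_i^*(1-x_i^*)$, so $q(v)\le\ell^*+n$ by \eqref{good}.

The set $\cP_\rho$ is invariant under $P\mapsto SPS$. If $g\in\cD_M$, then Lemma~\ref{lem-unif} therefore gives a $P\in\cP_\rho$ with $\langle SHS,P\rangle\le-\delta n$. Take $A$, $Z$, and $z$ from Lemma~\ref{lem-point}, and let
\[
x=v+Sz,\qquad X=xx^T+S(Z-zz^T)S.
\]
The map $z\mapsto v+Sz$ reflects some coordinates of the box, so $(x,X)\in\cF_k$. Since $A\succeq0$ and $\diag(A)=2e$, we have $\langle SHS,A\rangle\le2n\|W\|+4e^Tg\le30n$. Using $z=\diag(Z)$, we obtain
\begin{align*}
\ell_k^*\le\tfrac12\langle Q,X\rangle+c^Tx&=q(v)+c^TSz+\tfrac{\sqrt n}2\langle SHS,Z\rangle\\
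&\le\ell^*+6n+\tfrac{\rho\sqrt n}4(-\delta n+30\rho n)=\ell^*+6n-\tfrac{\rho\delta}8n^{3/2}.
\end{align*}
This proves the claim.

It remains to bound the probability that $g(v)\notin\cD_M$ for some vertex $v$ with $\alpha(v)\in\mathcal A$. By \eqref{good}, $\|g(v)\|\le5\sqrt n$, so the other condition in the definition of $\cD_M$ must fail at some $\omega$. Round this $\omega$ down to a multiple of $1/M$. Since $\psi_M$ is nonincreasing,
\begin{equation}\label{event}
\frac1n\sum_{i=1}^n\psi_M(2g_i(v)-\omega)\le\omega+\frac2M
\end{equation}
for some $\omega\in\{0,\frac1M,\dots,1\}$.

Fix $\omega$ and $\alpha=\alpha(v)$. By Lemma~\ref{lem-grad}, $g(v)$ has the law of $av+\sqrt\alpha\,\xi$, where $a\sim N(0,1/n)$ and $\xi$ is an independent standard Gaussian vector. Given $a\in[-2,2]$, the terms in \eqref{event} are independent. By the Chernoff bound and \eqref{chooseM}, the conditional probability of \eqref{event} is at most
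\[
\inf_{\lambda>0}\exp\big(-n(\Lambda_M-\tfrac12a^2+\ent(\alpha))\big)\le\exp\big(-n(\kappa'-\tfrac12a^2+\ent(\alpha))\big).
\]
The density of $a$ is at most $\sqrt n\exp(-na^2/2)$, and $\PP(|a|>2)\le2\exp(-2n)$. There are $n+1$ values of $\alpha$, each shared by at most $\exp(n\ent(\alpha))$ vertices. Summing over $v$ and $\omega$ gives the bound
\[
(M+1)\big(4(n+1)\sqrt n\,\exp(-\kappa'n)+2^{n+1}\exp(-2n)\big)=\exp(-\kappa'n+o(n)).\qedhere
\]
\end{proof}

\subsection{Construction of Exact Instances and a Matching Lower Bound}\label{sec-lower}

In this section, we construct enough exact instances to match the upper bound. Like the algorithms in~\cite{QY}, Algorithm~\ref{alg} designates the optimal solution in advance. It then prescribes only the product $Qv$ and leaves the rest of the instance Gaussian.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\Require $\alpha\in(\frac12,1]$; $\omega\in(0,1]$; an admissible pair $(\mu_0,\mu_1)$ with $m_1\ge m_0$ and strict inequality in \eqref{adm}; a vertex $v$ with $e^Tv=\lceil\alpha n\rceil$
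\Ensure $(Q,c)$
\State Draw $g_i$ from $\mu_{v_i}$, independently for $i=1,\dots,n$.
\State Draw an independent Gaussian instance $(Q',c)$.
\State $w\gets\sqrt n\,S_vg$, \quad $\Pi\gets I-vv^T/\|v\|^2$
\State $Q\gets\Pi Q'\Pi+(wv^T+vw^T)/\|v\|^2-(v^Tw)\,vv^T/\|v\|^4$
\end{algorithmic}
\caption{Random (BoxQP) Instance with a Designated Optimal Vertex}\label{alg}
\end{algorithm}

\begin{proposition}\label{prop-alg}
Fix $\alpha$, $\omega$, $\mu_0$, and $\mu_1$. With probability tending to one as $n\to\infty$, the output of Algorithm~\ref{alg} satisfies $\ell_S^*=\ell^*$ and has $v$ as its unique optimal solution.
\end{proposition}
\begin{proof}
Let $y=2g-\omega e>0$ and $s=e-2v$. By the law of large numbers, there are constants $\eta,R>0$ such that, with probability tending to one,
\begin{equation}\label{lln}
\sum_i1/y_i\le(\omega-\eta)n,\qquad e^Ty\le2v^Ty,\qquad\|g\|\le R\sqrt n.
\end{equation}
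The second bound uses $\alpha>\frac12$ and $m_1\ge m_0$. We condition on a vector $g$ that satisfies \eqref{lln}.

Let $H=Q/\sqrt n+2\Diag(g)$ and $W'=Q'/\sqrt n$. Since $Qv=\sqrt n\,S_vg$, we have $Hv=g$. For $u\perp v$ and $t\in\R$, completing the square gives
\begin{equation}\label{square}
(u+tv)^TH(u+tv)=u^T(W'+B)u+g^Tv\Big(t+\frac{g^Tu}{g^Tv}\Big)^2,\qquad B=2\Diag(g)-\frac{gg^T}{g^Tv}.
\end{equation}

We first bound $B$ on $v^\perp$. Since $n\le2e^Tv$ and $\omega\le1$, \eqref{lln} implies
\[
\sum_i\frac{(y_i+\omega s_i)^2}{y_i}=e^Ty+2\omega e^Ts+\omega^2\sum_i\frac1{y_i}\le2v^Ty+2\omega e^Tv=4g^Tv.
\]
For $u\perp v$, we have $2g^Tu=(y+\omega s)^Tu$. The Cauchy--Schwarz inequality gives $(g^Tu)^2\le g^Tv\sum_iy_iu_i^2$, and hence $u^TBu\ge\omega\|u\|^2$.

Let $B'$ be the compression of $B-(\omega-\eta/2)I$ to $v^\perp$. Its smallest eigenvalue is at least $\eta/2$. The matrix $B-(\omega-\eta/2)I$ differs from $\Diag(y)+\frac\eta2I$ by a matrix of rank one. By interlacing, the $j$th smallest eigenvalue of $B'$ is at least the $(j-1)$th smallest component of $y$ for $j\ge2$. Therefore $\tr(B'^{-1})\le2/\eta+(\omega-\eta)n$, and Lemma~\ref{lem-sf} gives
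\[
\E\min\{u^T(W'+B)u:u\perp v,\ \|u\|=1\}\ge\frac\eta2-\frac2{\eta n}.
\]
By \eqref{conc}, this minimum is at least $\eta/4$ with probability tending to one, uniformly in $g$. Moreover, $g^Tv\ge\omega n/4$, so
\[
\|u+tv\|\le\Big(1+\frac{4R}\omega\Big)\|u\|+\sqrt n\,\Big|t+\frac{g^Tu}{g^Tv}\Big|.
\]
It follows from \eqref{square} that $H\succeq\eta'I$, where $\eta'>0$ depends only on $\eta$, $\omega$, and $R$.

With probability tending to one, we also have $\max_i|c_i|\le n^{1/4}$. For large $n$, the vector $d=S_v(Qv+c)=\sqrt n\,g+S_vc$ is then positive, and $\hat H=Q+2\Diag(d)$ is positive definite. For every $(x,X)$, we have the identity
\[
\tfrac12\langle Q,X\rangle+c^Tx-q(v)=\tfrac12\big\langle\hat H,\ X-xx^T+(x-v)(x-v)^T\big\rangle+\sum_id_i(x_i-X_{ii}).
\]
On $\cF_S$, the right-hand side is nonnegative, and it is positive unless $x=v$. Both assertions follow.
\end{proof}

We can now prove the main result.

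\begin{proposition}\label{main}
Let $2\le k=o(n)$ and $0\le\epsilon_n\to0$. For a Gaussian instance, each of the events
\[
\ell_S^*=\ell^*,\qquad\ell_{RS}^*=\ell^*,\qquad\ell_k^*=\ell^*,\qquad\ell^*-\ell_k^*\le\epsilon_nn^{3/2}
\]
has probability $\exp(-\kappa n+o(n))$, where $\kappa$ is given by \eqref{kappa}. In particular,
\[
\lim_{n\to\infty}\frac1n\ln p_{RS}(n)=-\kappa.
\]
\end{proposition}
\begin{proof}
By \eqref{chain}, each event is contained in the next. Proposition~\ref{prop-upper}, with $\mathcal A=[0,1]$ and any $\kappa'<\kappa$, gives the upper bound for the last event. It remains to prove the lower bound for the first.

Let $\kappa<\kappa''<0.48$, and choose $(\alpha,a,\omega)$ with $\sup_\lambda\Lambda<\kappa''$. Since $G_1$ is nondecreasing in $a$, we may replace $a$ by $|a|$. By Lemma~\ref{lem-num}, $\alpha>\frac12$. Lemma~\ref{lem-dual} gives an admissible pair with $J<\kappa''$ and $m_1\ge m_0$. A small translation of $\mu_1$ to the right preserves these properties and makes \eqref{adm} strict.

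Let $\alpha_n=\lceil\alpha n\rceil/n$. For a vertex $v$ with $\alpha(v)=\alpha_n$, let $\PP_v$ be the law of the output of Algorithm~\ref{alg}. An instance is determined by $g(v)$ and $(\Pi Q\Pi,c)$. By Lemma~\ref{lem-grad}, these two parts are independent under both $\PP$ and $\PP_v$, and the second has the same law under both. Under $\PP$, the negative logarithm of the density of $g(v)$ at $g$ is
\[
\frac n2\ln(2\pi\alpha_n)+\frac12\ln2+\frac{\|g\|^2}{2\alpha_n}-\frac{(v^Tg)^2}{4\alpha_n^2n}.
\]
Taking expectations under $\PP_v$ and comparing with \eqref{J}, we find
\[
\lim_{n\to\infty}\frac1nD(\PP_v\|\PP)=\frac{m_1^2}4+\frac{(1-\alpha)m_0^2+\bar V}{2\alpha}+\frac12\ln(2\pi\alpha)-\bar h\ \le\ J+\ent(\alpha).
\]

Let $\cE(v)$ be the event that $\ell_S^*=\ell^*$ and $v$ is the unique optimal solution. The data processing inequality gives
\[
D(\PP_v\|\PP)\ge-\PP_v(\cE(v))\ln\PP(\cE(v))-\ln2.
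\]
By Proposition~\ref{prop-alg}, $\PP_v(\cE(v))\to1$, so $\PP(\cE(v))\ge\exp(-n(J+\ent(\alpha))-o(n))$. There are $\exp(n\ent(\alpha)-o(n))$ choices of $v$, and the corresponding events are disjoint and equally likely. Hence $\PP(\ell_S^*=\ell^*)\ge\exp(-\kappa''n-o(n))$. We conclude by letting $\kappa''\downarrow\kappa$.
\end{proof}

\section{Examples and Discussion}\label{sec-disc}

In this section, we give two examples and then compare typical elements of $\cE_R$ and $\cE_{RS}$.

\subsection{Examples}

\begin{example}
Let $n=1$. If $Q\le0$, then $\ell_R$ is linear and the RLT relaxation is exact. If $Q>0$, then $\ell_R$ takes the values $0$, $c/2$, and $Q/2+c$ at $0$, $\frac12$, and $1$, and is affine in between. The relaxation is therefore inexact precisely on the sector $-Q<c<0$, so $p_R(1)=7/8$. In contrast, $p_{RS}(1)=p_{RS}(2)=1$ by~\cite{AB}.
\end{example}

\begin{example}
In Algorithm~\ref{alg}, take $\alpha=\frac34$, $\omega=\frac56$, and $g_i=0.5+0.3\,\Gamma_i$, where each $\Gamma_i$ is a sum of three independent standard exponential variables. This is a translate to the right of the pair in the proof of Lemma~\ref{lem-num}, so \eqref{adm} is strict. The matrix $Q-Q'$ has rank at most two. Thus, although a Gaussian instance lies in $\cE_{RS}$ with exponentially small probability, a modification of rank at most two places it there with high probability.
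\end{example}

\subsection{Discussion}

The proofs also show which vertices are best for a typical exact instance.

\begin{corollary}
The following statements hold with conditional probability tending to one.
\begin{enumerate}
\item[(i)] Given that a Gaussian instance lies in $\cE_R$, the vertex $e$ is an optimal solution.
\item[(ii)] Given that a Gaussian instance lies in $\cE_{RS}$, its best vertex has between $0.5n$ and $0.95n$ components equal to one.
\end{enumerate}
\end{corollary}
\begin{proof}
Part (i) follows from Lemma~\ref{lem-other} and Proposition~\ref{prop-rlt}. For part (ii), Lemma~\ref{lem-num} allows us to apply Proposition~\ref{prop-upper} with $\mathcal A=[0,0.5]\cup[0.95,1]$ and $\kappa'=0.49$. The resulting bound is $o(p_{RS}(n))$, since $\kappa<0.48$.
\end{proof}

On the event \eqref{good}, we have $|\ell^*|\le\frac52n^{3/2}+5n$. Proposition~\ref{prop-upper} therefore shows that, for large $n$, the relative gap of the SDP-RLT relaxation is bounded away from zero with probability at least $1-\exp(-0.3n)$. The same holds after adding the triangle inequalities. For Gaussian coefficients, the near-exactness observed on instances of moderate size in~\cite{Ans09,Ans12} cannot persist as $n$ grows. Our proofs use compactness, so they do not say at which dimension the asymptotic behavior sets in.

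\section{Concluding Remarks}\label{sec-conc}

We determined the solid angle of $\cE_R$ up to a factor $1+o(1)$ and that of $\cE_{RS}$ up to a factor $\exp(o(n))$. The exponent of the latter is already attained by the basic semidefinite relaxation, and no family of valid inequalities in $o(n)$ variables improves it.

The benefit of the off-diagonal RLT constraints is thus confined to the $o(n)$ term in Proposition~\ref{main}. Finding the order of this term might explain their effect in computations. It is also open whether the exponent $\kappa$ persists for non-Gaussian coefficients, and whether a fixed level of the sum-of-squares hierarchy has a smaller exponent.

\end{document}
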